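\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amssymb,amsfonts}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}

\title{\LARGE \bf
A Short Proof of Resilient Continuous-Time Consensus\\ in Fractional Robust Networks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper revisits continuous-time consensus when at most a fraction $f<1/2$ of each normal agent's in-neighbors are Byzantine. LeBlanc, Zhang, Sundaram, and Koutsoukos proved that the protocol ARC-P with parameter $f$, and with weights between two positive constants, achieves consensus if the network is $p$-fraction robust for some $p>2f$. We give a short, self-contained proof, consisting of one linear differential inequality and one induction over pairs of node sets. The proof applies to every Carath\'eodory solution and gives an explicit exponential rate. It also covers time-varying networks that are $p$-fraction robust at all sufficiently large times, with no dwell time assumption.
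\end{abstract}

\section{\uppercase{Introduction}}
\label{S:introduction}
Sensor networks, robot teams, and other distributed systems often need their members to agree on a value using only local exchanges. Linear averaging does this when every member cooperates, but a single compromised node can steer the outcome wherever it likes. Agreement despite such nodes is a classical topic in distributed computing~\cite{Lamport82}. An inexpensive defense is for each node to discard the most extreme values it receives before averaging~\cite{Dolev86}. Whether enough information survives is governed by a graph property known as {\it network robustness}~\cite{Zhang12,LeBlanc12,LeBlanc13JSAC}.

A continuous-time form of this defense is the {\it Adversarial Robust Consensus Protocol (ARC-P)}~\cite{LeBlanc11,LeBlanc12}. The main theorem of LeBlanc, Zhang, Sundaram, and Koutsoukos~\cite[Theorems 2 and 3]{Source} states that ARC-P tolerates a fraction $f$ of Byzantine nodes in every neighborhood if the network is $p$-fraction robust with $p>2f$. Their proof is by contradiction. It follows the sets of nodes that come near the maximum or the minimum during a short time window, shows by four chains of estimates that these sets are disjoint, and empties one of them using a decreasing sequence of thresholds. For switching networks it assumes a dwell time, so that all the windows fit between two switches.

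Later work treats higher order agents~\cite{LeBlanc18} and agents that alternate between continuous and discrete time~\cite{Shang18}. Compact convergence arguments are known in two nearby settings. Angeli and Manfredi~\cite{Angeli19} use the weak invariance of limit sets of a differential inclusion. They assume time-invariant Lipschitz dynamics and bounded adversaries that send the same value to all neighbors. Usevitch and Panagou~\cite{Usevitch20} allow discontinuous Byzantine signals, but they change the protocol by applying a sign function to the update, which makes the spread of the normal values fall at a fixed speed. Another route, taken in discrete time by Vaidya~\cite{Vaidya12}, is to rewrite the update as linear averaging among the normal nodes. In continuous time this would pass the convergence question to a theorem on time-varying averaging, such as those in~\cite{Moreau04,Wu25}.

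In this paper, we prove the theorem of~\cite{Source} directly. To each {\it fixed} pair of sets of normal nodes we attach a sum: the distances of the first set from the initial maximum, plus the distances of the second set from the initial minimum. If the sets overlap, the sum is at least the initial spread. If they are disjoint, robustness shows that the sum is driven by the sum for a pair with one more node. Induction carries a lower bound down to pairs of single nodes, where it says that the spread has contracted. No time windows, thresholds, limit sets, or outside convergence theorems are needed. A rate of convergence and the removal of the dwell time come at no extra cost.

Several ingredients are borrowed. The bound on the values that a node keeps, the count of discarded neighbors, the integrating factor, and the use of the total size of two sets to measure progress all appear in~\cite{Source}; we prove what we need of them here. Enlarging two sets until they meet is a standard device for products of Sarymsakov matrices~\cite{Seneta79}, and a related argument handles products of rooted graphs~\cite{CharronBost15}. Weighted sums of the most extreme states are used for cut-balanced systems in~\cite{Hendrickx13}. Our contribution is the family of sums (\ref{E:Phi}) and the inequality (\ref{E:Chain}) linking them, which let the two-set argument run in continuous time.

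\section{\uppercase{System Model and Problem Formulation}}
\label{S:Model}
We use the model of~\cite{Source}. The network at time $t\geq0$ is a digraph $\cD(t)=(\mathcal{V},\mathcal{E}(t))$ on $n$ nodes. The node set is split into a set $\cN$ of $N\geq1$ {\it normal agents} and a set $\mathcal{A}$ of {\it adversaries}. Node $i$ hears from its in-neighbors $\cN^{\text{in}}_i(t)=\{j\colon (j,i)\in\mathcal{E}(t)\}$, and $d_i(t)=|\cN^{\text{in}}_i(t)|$ is its in-degree. We write $x_{(j,i)}(t)\in\mathbb{R}$ for the value that $j$ presents to $i$.

\subsection{Normal Agent Dynamics}
A normal agent $j$ has a scalar state $x_j$ and reports it truthfully, so that $x_{(j,i)}=x_j$ for every $i$, including $i=j$. The state obeys $\dot{x}_j=u_j$, with the input given in Section~\ref{S:Algorithm}. As in~\cite{Source}, solutions are taken in the sense of Carath\'eodory: the normal states are locally absolutely continuous on $[0,\infty)$ and satisfy their equations for almost all $t$. All results below are statements about every such solution.

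\subsection{Adversary Model}
A {\it Byzantine} agent $k\in\mathcal{A}$ knows everything about the system and chooses the signals $x_{(k,i)}$ freely, possibly differently for different recipients $i$. The malicious and crash adversaries of~\cite{Source} are special cases. That paper requires the signals to be continuous, which we will not need. The only restriction concerns where the adversaries are placed.

\begin{definition}[$f$-Fraction Local Model]
Let $F_i(t)=\lfloor f d_i(t)\rfloor$. The \textbf{$f$-fraction local model} holds if $|\cN^{\text{in}}_i(t)\cap\mathcal{A}|\leq F_i(t)$ for all $i\in\cN$ and $t\geq0$.
\end{definition}

\subsection{Resilient Asymptotic Consensus}
Let $M_{\cN}(t)$ and $m_{\cN}(t)$ be the largest and smallest normal states, and call $\Psi(t)=M_{\cN}(t)-m_{\cN}(t)$ the {\it spread}.

\begin{definition}[CTRAC]
\textbf{Continuous-time resilient asymptotic consensus} (CTRAC) is achieved if the following hold for all initial states and all permitted adversary behavior.
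\begin{itemize}
\item {\it Agreement:} the normal states converge to a common limit as $t\to\infty$.
\item {\it Safety:} $m_{\cN}(0)\leq x_i(t)\leq M_{\cN}(0)$ for all $i\in\cN$ and $t\geq0$.
\end{itemize}
\end{definition}

\section{\uppercase{Resilient Consensus Algorithm}}
\label{S:Algorithm}
Each edge $(k,i)\in\mathcal{E}(t)$ into a normal node has a weight $w_{(k,i)}(t)\in[\alpha,\beta]$, where $0<\alpha\leq\beta$ are constants. Under ARC-P with parameter $f$, normal node $i$ acts as follows at time $t$.
\begin{enumerate}
\item Among the received values strictly above $x_i(t)$, it removes the $F_i(t)$ largest, or all of them if there are fewer than $F_i(t)$. Ties are resolved in any manner.
\item Among the received values strictly below $x_i(t)$, it removes the $F_i(t)$ smallest, with the same conventions.
\item With $\cK_i(t)$ denoting the set made up of $i$ and the in-neighbors whose values remain, it sets
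\begin{equation}
\label{E:Update}
\dot{x}_i(t)=\sum_{k\in\cK_i(t)}w_{(k,i)}(t)\left(x_{(k,i)}(t)-x_i(t)\right).
\end{equation}
\end{enumerate}
We say that $i$ {\it keeps} the values indexed by $\cK_i(t)$. The term $k=i$ is zero, so including it leaves the protocol of~\cite{Source} unchanged, and we may take $w_{(i,i)}=\alpha$. Thus each weight in (\ref{E:Update}) is at least $\alpha$, and the weights sum to at most $B=n\beta$. We also put $C=B+\alpha$.

\section{\uppercase{Fractional Network Robustness}}
\label{S:FracRobust}
Two groups of nodes that discard all values from outside can disagree forever. The following property, used in~\cite{Source}, is designed to exclude this.

\begin{definition}[$p$-Fraction Robustness]
Let $0<p\leq1$. A nonempty set $\cS\subseteq\mathcal{V}$ is \textbf{$p$-fraction edge reachable} if some $i\in\cS$ has $d_i>0$ and $|\cN^{\text{in}}_i\setminus\cS|\geq\lceil pd_i\rceil$. A digraph with at least two nodes is \textbf{$p$-fraction robust} if, of any two disjoint nonempty sets of nodes, at least one is $p$-fraction edge reachable.
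\end{definition}

If $p>2f$ and $d_i>0$, then $\lceil pd_i\rceil>2fd_i\geq2F_i$. Hence a $p$-fraction robust digraph with $p>2f$ has the following property, which is all that we use.
\begin{itemize}
\item[(R)] Of any two disjoint nonempty sets of nodes, one contains a node $i$ with more than $2F_i$ in-neighbors outside that set.
\end{itemize}

\section{\uppercase{Resilient Consensus Analysis}}
\label{S:Results}
Throughout this section, the normal nodes run ARC-P with parameter $f\in[0,1/2)$ and weights in $[\alpha,\beta]$, under the $f$-fraction local Byzantine model. The two lemmas hold in any time-varying network, robust or not. We begin with safety.

\begin{lemma}
\label{L:Safety}
Every value kept by a normal node at time $t$ lies in $[m_{\cN}(t),M_{\cN}(t)]$. Moreover, $M_{\cN}$ is nonincreasing and $m_{\cN}$ is nondecreasing, so the safety condition holds.
\end{lemma}
\begin{proof}
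If node $i$ kept a value above $M_{\cN}(t)\geq x_i(t)$, it would have removed $F_i(t)$ other values at least as large. It would then have $F_i(t)+1$ adversaries as in-neighbors, which is impossible.

As a maximum of finitely many locally absolutely continuous functions, $M_{\cN}$ is locally absolutely continuous. For almost all $t>0$, it is differentiable and (\ref{E:Update}) holds for every normal node. At such a time, choose $i\in\cN$ with $x_i(t)=M_{\cN}(t)$. The function $M_{\cN}-x_i$ has a minimum at $t$, so $\dot{M}_{\cN}(t)=\dot{x}_i(t)$. This is at most zero, because $i$ keeps no value above its own. Hence $M_{\cN}$ is nonincreasing. Negating all values gives the claims about $m_{\cN}$.
\end{proof}

\subsection{A Differential Inequality}
Fix a starting time $t_0\geq0$. For $i\in\cN$ and $t\geq t_0$, define
$$
a_i(t)=M_{\cN}(t_0)-x_i(t),\quad b_i(t)=x_i(t)-m_{\cN}(t_0).
$$
These distances are nonnegative by Lemma~\ref{L:Safety}, and $a_i+b_i=\Psi(t_0)$. We omit the argument $t$ where no confusion can arise.

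\begin{lemma}
\label{L:Inequality}
For almost all $t\geq t_0$, every $i\in\cN$ satisfies $\dot{a}_i+Ba_i\geq0$, and every set $\cJ$ of more than $2F_i(t)$ in-neighbors of $i$ contains a normal node $j$ with
\begin{equation}
\label{E:Push}
\dot{a}_i+Ba_i\geq\alpha a_j.
\end{equation}
The same statements hold with $b$ in place of $a$.
\end{lemma}
\begin{proof}
By (\ref{E:Update}), $\dot{a}_i=\sum_{k\in\cK_i}w_{(k,i)}(M_{\cN}(t_0)-x_{(k,i)}-a_i)$. Each difference $M_{\cN}(t_0)-x_{(k,i)}$ is nonnegative by Lemma~\ref{L:Safety}, so the bounds on the weights give
\begin{equation}
\label{E:Sum}
\dot{a}_i+Ba_i\geq\alpha\sum_{k\in\cK_i}\left(M_{\cN}(t_0)-x_{(k,i)}\right)\geq0.
\end{equation}
At most $F_i$ members of $\cJ$ are adversaries, and at most $F_i$ are removed in step 2. So some normal $j\in\cJ$ is either kept or removed in step 1. In the first case, the term $k=j$ of the sum in (\ref{E:Sum}) is $a_j$. In the second case $x_j>x_i$, and the term $k=i$ is $a_i>a_j$. Either way (\ref{E:Push}) follows. Negating all values exchanges $a$ and $b$.
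\end{proof}

\subsection{Sufficient Condition}
We now prove \cite[Theorem 2]{Source}, together with a rate.

\begin{theorem}
\label{T:Fixed}
Let the normal nodes run ARC-P with parameter $f\in[0,1/2)$ and weights in $[\alpha,\beta]$, under the $f$-fraction local Byzantine model. If the network is time-invariant and $p$-fraction robust with $2f<p\leq1$, then CTRAC is achieved. Furthermore, for all $t_0\geq0$ and $s\geq0$,
\begin{equation}
\label{E:Rate}
\Psi(t_0+s)\leq\left(1-e^{-Cs}\frac{(\alpha s)^{N-1}}{(N-1)!}\right)\Psi(t_0),
\end{equation}
where $C=n\beta+\alpha$.
\end{theorem}
\begin{proof}
To prove (\ref{E:Rate}), shift time so that $t_0=0$. For nonempty sets $\cS,\cT\subseteq\cN$, not necessarily disjoint, let
\begin{equation}
\label{E:Phi}
\Phi_{\cS,\cT}(t)=\sum_{i\in\cS}a_i(t)+\sum_{i\in\cT}b_i(t).
\end{equation}
We show by induction on $r=0,1,\dotsc,N-1$ that, whenever $|\cS|+|\cT|=N+1-r$,
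\begin{equation}
\label{E:Claim}
e^{Ct}\,\Phi_{\cS,\cT}(t)\geq\frac{(\alpha t)^r}{r!}\,\Psi(0)\quad\text{for all }t\geq0.
\end{equation}

If $\cS$ and $\cT$ share a node $i$, then $\Phi_{\cS,\cT}\geq a_i+b_i=\Psi(0)$, and (\ref{E:Claim}) follows from $e^{Ct}\geq e^{\alpha t}\geq(\alpha t)^r/r!$. This settles the case $r=0$, in which the sets must overlap.

Now let $r\geq1$, let $\cS$ and $\cT$ be disjoint, and take any time $t$ at which the conclusions of Lemma~\ref{L:Inequality} hold. By (R), one of the two sets contains a node $i$ with more than $2F_i(t)$ in-neighbors outside that set. Suppose the set is $\cS$. Then (\ref{E:Push}) holds for some normal $j\notin\cS$. Every other summand $y$ of (\ref{E:Phi}) satisfies $\dot{y}+By\geq0$, so $\dot{\Phi}_{\cS,\cT}+B\Phi_{\cS,\cT}\geq\alpha a_j$. Adding $\alpha\Phi_{\cS,\cT}$ to both sides gives
\begin{equation}
\label{E:Chain}
\dot{\Phi}_{\cS,\cT}+C\,\Phi_{\cS,\cT}\geq\alpha\,\Phi_{\cS\cup\{j\},\cT}.
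\end{equation}
If the set is $\cT$, the same inequality holds with $\Phi_{\cS,\cT\cup\{j\}}$ on the right, for some normal $j\notin\cT$. In both cases the induction hypothesis applies to the enlarged pair, and so
\begin{equation}
\label{E:Step}
\frac{d}{dt}\left(e^{Ct}\,\Phi_{\cS,\cT}(t)\right)\geq\alpha\,\frac{(\alpha t)^{r-1}}{(r-1)!}\,\Psi(0).
\end{equation}
The nodes $i$ and $j$ may depend on $t$, but they do not appear in (\ref{E:Step}), which holds for almost all $t\geq0$. Integrating it and using $\Phi_{\cS,\cT}(0)\geq0$ proves (\ref{E:Claim}).

Given $s\geq0$, let $\cS$ consist of one normal node with the largest state at time $s$, and let $\cT$ consist of one with the smallest. Then $\Phi_{\cS,\cT}(s)=\Psi(0)-\Psi(s)$, so (\ref{E:Claim}) with $r=N-1$ and $t=s$ is (\ref{E:Rate}).

By (\ref{E:Rate}) with $s=1$, the spread shrinks by a fixed factor less than one in each unit of time, so $\Psi(t)\to0$. By Lemma~\ref{L:Safety}, the intervals $[m_{\cN}(t),M_{\cN}(t)]$ are nested. They therefore shrink to a point, and both agreement and safety hold.
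\end{proof}

The same argument gives \cite[Theorem 3]{Source} without its lower bound on the time between switches.

\begin{theorem}
\label{T:Varying}
Let the normal nodes run ARC-P with parameter $f\in[0,1/2)$ and weights in $[\alpha,\beta]$ on a time-varying network, under the $f$-fraction local Byzantine model. Suppose that $2f<p\leq1$ and that, for some $t'\geq0$, $\cD(t)$ is $p$-fraction robust for all $t\geq t'$. Then CTRAC is achieved, and (\ref{E:Rate}) holds for all $t_0\geq t'$ and $s\geq0$.
\end{theorem}
\begin{proof}
Lemmas~\ref{L:Safety} and~\ref{L:Inequality} were proved for time-varying networks. Beyond them, the proof of Theorem~\ref{T:Fixed} uses the network only to obtain (\ref{E:Step}) at a single instant from property (R) at that instant. Since $\cD(t)$ satisfies (R) for every $t\geq t'$, that proof gives (\ref{E:Rate}) for every $t_0\geq t'$. Hence $\Psi(t)\to0$, and Lemma~\ref{L:Safety}, which applies on all of $[0,\infty)$, gives agreement and safety as before.
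\end{proof}

\begin{remark}
The formula for $F_i(t)$ was used only to verify (R). The proof therefore also applies when each normal node has at most $F$ adversaries as in-neighbors and runs ARC-P with $F_i(t)\equiv F$. In that case (R) is $(2F+1)$-robustness~\cite{Zhang12,LeBlanc13JSAC}.
\end{remark}

\begin{remark}
The decrease guaranteed by (\ref{E:Rate}) is exact to leading order as $s\to0$. Take the directed path $1\to2\to\dots\to N$ with $N\geq2$, no adversaries, and all weights equal to $\alpha$. Every nonempty set omitting node 1 is 1-fraction edge reachable, so the path is 1-fraction robust. Also $F_i=0$ for all $i$. If node 1 starts at 0 and the others start at 1, solving the equations in order gives $\Psi(s)=e^{-\alpha s}\sum_{l=0}^{N-2}(\alpha s)^l/l!$. Thus $1-\Psi(s)=(\alpha s)^{N-1}/(N-1)!+O(s^N)$. For $N\geq3$, this example also rules out a proof by a pointwise bound $\dot{\Psi}\leq-c\Psi$ with a constant $c>0$.
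\end{remark}

\section{\uppercase{Conclusion}}
\label{S:Conclusion}
This paper gives a direct proof of the theorem of~\cite{Source} that ARC-P with parameter $f<1/2$ achieves consensus under the $f$-fraction local Byzantine model in $p$-fraction robust networks with $p>2f$. The simplification comes from estimating sums over all fixed pairs of sets at once, so that the nodes near the extremes never have to be followed through time. Because robustness is invoked one instant at a time, fixed and switching networks are handled by the same argument. We have not addressed the gap between this sufficient condition and the necessary condition of $f$-fraction robustness obtained in~\cite{Source} for time-invariant networks.

\end{document}
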